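# Generic relaxation parameters give quadratic convergence of the LP–Newton method in hyperparameter selection for support vector classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Li and Zemkoho select the regularization parameter and the feature bounds of a support vector classifier by solving Scholtes relaxations with the LP–Newton method. They prove quadratic convergence of the inner loop under a rank assumption. We show that this assumption fails whenever a single validation point is classified correctly. We also give a data set on which the inner loop can be at best linearly convergent, for every small relaxation parameter. Our main result removes this difficulty. If each complementarity constraint has its own parameter, then for every data set, and all parameters outside an algebraic hypersurface, the inner loop converges Q-quadratically near every KKT point. No constraint qualification, strict complementarity, second-order condition or isolatedness is assumed. The result holds for every quadratically constrained quadratic program with generic right-hand sides in its quadratic constraints. It also gives the Kurdyka–Łojasiewicz exponent 1/2 for these programs.

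## 1 Introduction

Cross-validation for support vector classification (SVC) is a bilevel problem, and it can be rewritten as a mathematical program with equilibrium constraints (MPEC) [2, 3]. The global relaxation method of Scholtes [4] replaces each condition $G_iH_i=0$ by $G_iH_i\le t$ and lets $t\downarrow0$. The algorithm GRLPN of Qian, Li and Zemkoho [1] solves the Karush–Kuhn–Tucker (KKT) system of each relaxed problem by the LP–Newton method [5, 6]. Its inner loop converges quadratically under a full-rank condition [1, Assumption 1 and Theorem 2], which is verified there on a three-variable MPEC but not on the SVC model.

The general theory of the LP–Newton method asks for less. Fischer, Herrich, Izmailov and Solodov [7] show that a piecewise error bound suffices. For the KKT system of an optimization problem, they obtain this bound from noncriticality of the multiplier, which forces the primal solution to be locally unique. When the error bound fails, Newton-type methods can be attracted to a solution at a linear rate [8].

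Another approach is to obtain regularity by perturbation. Spingarn and Rockafellar [9] and Drusvyatskiy, Ioffe and Lewis [10] perturb the objective as well as the constraints, and obtain isolated, nondegenerate solutions. Bolte, Hochart and Pauwels [11] perturb only the constraints, and obtain a constraint qualification. For a quadratic function on a ball, Jiang and Li [12] show that the Kurdyka–Łojasiewicz exponent at the minimizers is 1/2 except in one special case.

The relaxed problem already contains a perturbation that we are free to choose, namely the right-hand sides of its product constraints. This suggests two questions. (a) Does the inner loop of GRLPN actually converge quadratically on the SVC model? (b) If not, can the choice of relaxation parameters alone make it do so?

Our contributions are as follows.

- Firstly, the rank assumption of [1] and the noncriticality condition of [7] both fail at every KKT point that classifies some validation point correctly (Theorem 1).
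- Secondly, the answer to (b) is yes, for every data set (Theorem 2 and Corollary 4). The solutions remain nonisolated, and the objective and linear constraints are not perturbed. The proof uses only that all functions have degree at most two, and the statement is false in degree three.
- Thirdly, with one common parameter, the answer to (a) is yes wherever the active product constraints have positive multipliers (Theorem 6), and no in general (Theorem 7).

Section 2 recalls the model and examines the rank assumption. Section 3 contains the convergence results, and Section 4 treats the common parameter. The longer proofs are in the appendices.

**Notations.** We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the maximum norm. A prime on a map denotes its derivative. The linear space parallel to an affine space $E$ is $\vec E$, and $T_zM$ is the tangent space of a manifold $M$ at $z$.

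## 2 The relaxed hyperparameter problem for SVC

Let $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$ be the data, where the last component of $x_i$ is 1, and put $b_i=y_ix_i$. There are $K$ folds with $m_1$ validation points each. The hyperparameters $C$ and $\bar w\in\mathbb R^n$ satisfy box constraints $g\ge0$. Each fold has its own variables $\zeta,\chi,\alpha,\xi,\beta,\gamma$ (our $\chi$ is called $z$ in [1]) and its own classifier
$$w=\sum_j\alpha_jb_j+\beta-\gamma .$$
With $i$ ranging over the validation points of the fold and $j$ over its training points, the constraints are
$$
\begin{aligned}
&0\le\zeta_i\perp b_i^\top w+\chi_i\ge0, &&0\le\chi_i\perp1-\zeta_i\ge0,\\
&0\le\alpha_j\perp b_j^\top w-1+\xi_j\ge0,\quad &&0\le\xi_j\perp C-\alpha_j\ge0,\\
&0\le\beta\perp\bar w+w\ge0, &&0\le\gamma\perp\bar w-w\ge0 .
\end{aligned}\tag{1}
$$
The objective $f$ is the sum of all $\zeta_i$ over all folds, divided by $Km_1$.

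Collect the variables in $v$, and write (1) as $0\le H_i(v)\perp G_i(v)\ge0$ for $i\in[m]$. With $\ell=(g,G,H)$ and $q_i=G_iH_i$, the relaxed problem is
$$\min f(v)\quad\text{s.t.}\quad \ell(v)\ge0,\quad q(v)\le\tau . \tag{NLP-$\tau$}$$
In [1], $\tau=t\mathbf 1$. We allow any vector $\tau$, as some solvers already do [13]. More generally, we say that (NLP-$\tau$) has *quadratic data* if $\ell$ is any affine map, with Jacobian $A$, and $f,q_1,\dots,q_m$ are any polynomials of degree at most two.

Let $L=f-\mu^\top\ell+\lambda^\top(q-\tau)$ and $z=(v,\mu,\lambda,u)$, and define
$$
\Phi(z)=\begin{bmatrix}\nabla_vL\\ q(v)+u-\tau\end{bmatrix},\qquad
F(z)=\begin{bmatrix}\Phi(z)\\ \min\{\mu,\ell(v)\}\\ \min\{\lambda,u\}\end{bmatrix}.
$$
We call $(\mu_j,\ell_j(v))$ and $(\lambda_i,u_i)$ the *pairs*. Their entries, which are affine functions of $z$, are the *members*. Let $\Omega$ be the polyhedron on which all members are nonnegative. The *solutions* are the points of $Z=\{z\in\Omega:F(z)=0\}$.

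At $z\in\Omega$, the inner loop of GRLPN takes $J$ in Clarke's generalized Jacobian of $F$ and solves
$$
\min_{\eta,d}\ \eta\quad\text{s.t.}\quad\|F(z)+Jd\|\le\eta\|F(z)\|^2,\quad\|d\|\le\eta\|F(z)\|,\quad z+d\in\Omega. \tag{2}
$$
Put $\Delta=-\|F(z)\|(1-\eta\|F(z)\|)$. The loop stops if $F(z)=0$ or $\Delta=0$. Otherwise it moves to $z+hd$, where $h$ is the largest of $1,\theta,\theta^2,\dots$ with
$$\|F(z+hd)\|\le\|F(z)\|+\sigma h\Delta .$$
Here $\sigma,\theta\in(0,1)$ are fixed.

A *selection* of $F$ replaces each minimum by one of its two members. The matrix in [1, Assumption 1] is the square Jacobian of a selection, with its unit rows for multipliers and slacks and the corresponding columns deleted. The hypothesis of [1, Theorem 2] therefore says that every selection active at the solution has a nonsingular Jacobian. By the inverse function theorem, such a solution is isolated.

**Theorem 1.** *Consider the SVC model with $\tau>0$, and let $z^*\in Z$. If $k$ validation points satisfy $b_i^\top w\ge0$ at $z^*$, then $z^*$ lies in a $k$-dimensional box of solutions on which only $\chi$ and $u$ vary. In particular, the hypothesis of [1, Theorem 2] can hold only where the cross-validation error is 100%.*

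*Proof.* Fix such a point and omit its index. Let $\lambda_1,\lambda_2$ be the multipliers of
$$\zeta(b^\top w+\chi)\le\tau_1,\qquad \chi(1-\zeta)\le\tau_2,$$
and let $\mu_1,\dots,\mu_4$ be those of $\zeta\ge0$, $1-\zeta\ge0$, $\chi\ge0$ and $b^\top w+\chi\ge0$. Stationarity in $\chi$ and $\zeta$ gives
$$
\lambda_1\zeta+\lambda_2(1-\zeta)=\mu_3+\mu_4,\qquad
\frac1{Km_1}+\lambda_1(b^\top w+\chi)+\mu_2=\lambda_2\chi+\mu_1 .
$$
If $\lambda_2>0$, then $\chi>0$ and $\zeta<1$. This gives $\mu_3=\mu_4=0$, contradicting the first equation. Hence $\lambda_2=0$. The second equation now gives $\mu_1>0$, so $\zeta=0$, and then $\lambda_1=\mu_3=\mu_4=0$.

Thus every constraint containing $\chi$ has multiplier zero. We may move $\chi$ anywhere in $[0,\tau_2]$ and adjust $u$, independently for each of the $k$ points. ∎

The primal solution varies here while the multipliers stay fixed, so noncriticality fails too.

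## 3 Quadratic convergence for generic relaxation parameters

By Theorem 1, we need a regularity notion that allows nonisolated solutions.

**Definition.** A *complementary subspace* is an affine space $E$ obtained by setting at least one member of every pair to zero. A solution $z^*$ is *clean* if, for every complementary subspace $E\ni z^*$, there is a smooth submanifold $M$ with
$$z^*\in M\subseteq E\cap\Phi^{-1}(0),\qquad T_{z^*}M=\vec E\cap\ker\Phi'(z^*). \tag{3}$$

Both members of a pair may vanish on $E$, so the system $\Phi=0$ on $E$ may be overdetermined. The following is our main result.

**Theorem 2.** *For any quadratic data there is a nonzero polynomial $D$ on $\mathbb R^m$ such that, whenever $D(\tau)\ne0$, every solution is clean.*

*Proof.* There are finitely many complementary subspaces. It suffices to find a polynomial for each nonempty one, $E$, and take the product.

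*Step one: the exceptional set.* Write $E=X\times Y$, where $X$ is an affine space of vectors $x=(v,\mu,u)$ and $Y$ is a coordinate subspace of vectors $\lambda$. Since the data are quadratic, $\nabla_vL$ is affine in $x$ for fixed $\lambda$. Hence
$$\mathcal K(\lambda)=\{x\in X:\nabla_vL=0\}$$
is empty or an affine space, and it does not depend on $\tau$.

For each $r\ge0$, the set of $\lambda\in Y$ with $\dim\mathcal K(\lambda)=r$ is semialgebraic. It is therefore a finite disjoint union of smooth semialgebraic submanifolds $S$ [14, Chapter 2]. Over each $S$, the linear system defining $\mathcal K(\lambda)$ is consistent and has constant rank. Thus
$$\Sigma_S=\{(x,\lambda):\lambda\in S,\ x\in\mathcal K(\lambda)\}$$
is a smooth affine bundle over $S$, and a semialgebraic submanifold of $E$.

Let $Q(z)=q(v)+u$. The critical values of the finitely many maps $Q|_{\Sigma_S}:\Sigma_S\to\mathbb R^m$ form a semialgebraic set, which has measure zero by Sard's theorem. Such a set lies in the zero set of a nonzero polynomial [14, Section 2.8].

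Fix $\tau$ outside this zero set, and let $z^*\in E$ satisfy $\Phi(z^*)=0$. Then $z^*$ lies in some $\Sigma_S$, and
$$Q'(z^*)\,T_{z^*}\Sigma_S=\mathbb R^m. \tag{4}$$
Consequently $M=\Sigma_S\cap Q^{-1}(\tau)$ is a manifold contained in $E\cap\Phi^{-1}(0)$, with
$$T_{z^*}M=T_{z^*}\Sigma_S\cap\ker Q'(z^*).$$
It remains to prove that $\vec E\cap\ker\Phi'(z^*)\subseteq T_{z^*}\Sigma_S$.

*Step two: a symmetry.* Evaluate all derivatives at $z^*$, and let
$$W=\{\delta\in\vec E:\ \nabla^2_{vv}L\,\delta_v-A^\top\delta_\mu+q'^\top\delta_\lambda=0\}.$$
Then $T_{z^*}\Sigma_S\subseteq W$ and $\vec E\cap\ker\Phi'=W\cap\ker Q'$.

Let $\delta,\epsilon\in W$. Since $E$ is complementary, $\delta_\mu^\top A\epsilon_v=0$ and $\delta_\lambda^\top\epsilon_u=0$. Multiplying the equation for $\delta$ by $\epsilon_v^\top$ therefore gives
$$\delta_\lambda^\top Q'\epsilon=-\epsilon_v^\top\nabla^2_{vv}L\,\delta_v. \tag{5}$$
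The right-hand side is symmetric in $\delta$ and $\epsilon$. Hence $\delta_\lambda^\top Q'\epsilon=\epsilon_\lambda^\top Q'\delta$.

*Step three: the kernel.* Let $\delta\in W\cap\ker Q'$. By step two, $\delta_\lambda^\top Q'\epsilon=0$ for all $\epsilon\in T_{z^*}\Sigma_S$, so (4) forces $\delta_\lambda=0$. Since $\nabla_vL$ is affine in $x$ and $\delta\in W$, the whole line $z^*+\mathbb R\delta$ lies in $\mathcal K(\lambda^*)\times\{\lambda^*\}\subseteq\Sigma_S$. Thus $\delta\in T_{z^*}\Sigma_S$. ∎

Identity (5) is the classical reciprocity relation for Lagrange multipliers. Affine families of critical points that share a multiplier also play a central role in generic rigidity theory [15].

The proof does not use the signs of the multipliers. Taking no linear constraints and $E=\{u=0\}$, it shows that *a fixed quadratic function is Morse–Bott on almost every level set of a fixed quadratic map*.

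Next we connect cleanness with the algorithm. Part (a) below is a piecewise error bound. The implication from (a) to (b) is essentially contained in [5–7]; Appendix A proves both parts in our setting.

**Proposition 3.** *Let the data be quadratic and let $z^*$ be a clean solution. There are $\kappa>0$ and a neighborhood $U$ of $z^*$ with the following properties.*

*(a) For every $z\in\Omega\cap U$ there is $z^\circ\in Z$ with $\|z-z^\circ\|\le\kappa\|F(z)\|$, such that every member attaining the minimum of its pair at $z$ vanishes at $z^\circ$.*

*(b) Every run of the inner loop started in $\Omega\cap U$ takes only unit steps. It either stops at a solution or converges Q-quadratically to a solution.*

When (b) holds, we say that the inner loop is *quadratically convergent at $z^*$*. Thus, if $D(\tau)\ne0$, every infinite run that has a solution as an accumulation point converges Q-quadratically.

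To use this result, GRLPN itself need not be changed. It is enough to rescale its input.

**Corollary 4.** *Fix any SVC instance. For $\omega\in(0,\infty)^m$, apply GRLPN to the MPEC with constraints $0\le H_i\perp G_i/\omega_i\ge0$.*

*(a) If $D(\omega)\ne0$, then for all but finitely many $t>0$ the inner loop is quadratically convergent at every solution.*

*(b) Given any sequence of positive parameters $t_k$, for almost every $\omega$ this holds at every $t_k$.*

*Proof.* The relaxed problem with scalar parameter $t$ is (NLP-$t\omega$) with rescaled constraints. The two KKT systems differ by positive diagonal scalings of $\mu,\lambda,u$ and $\Phi$, which preserve cleanness. In (a), the polynomial $t\mapsto D(t\omega)$ is nonzero. In (b), each set $\{\omega:D(t_k\omega)=0\}$ has measure zero. Now apply Theorem 2 and Proposition 3. ∎

For example, one may draw $\omega$ once, uniformly from $[1,2]^m$. The rescaling changes neither the feasible set of the MPEC, nor its C-stationary points, nor the validity of the MPEC-MFCQ.

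Theorem 2 also has a consequence that does not involve the algorithm. It extends the exponent 1/2 of [12] from a ball to any number of nonconvex quadratic constraints over any polyhedron. The proof is in Appendix B.

**Corollary 5.** *Let the data be quadratic. Let $X_\tau$ be the feasible set of (NLP-$\tau$), and let $N_{X_\tau}$ be its limiting normal cone. For all $\tau$ outside the zero set of a nonzero polynomial, and every $v^*\in X_\tau$, there is $c>0$ such that*
$$|f(v)-f(v^*)|\le c\,\operatorname{dist}\big(-\nabla f(v),N_{X_\tau}(v)\big)^2\qquad\text{for all }v\in X_\tau\text{ near }v^*.$$

**Example.** The degree restriction is necessary. Minimize $v_2$ subject to $v_1^3-v_2\le\tau$. The only solution has $v=(0,-\tau)$, $\lambda=1$ and $u=0$. The point with $v=(\varepsilon,\varepsilon^3-\tau)$, $\lambda=1$ and $u=0$ has residual $3\varepsilon^2$ and lies at distance at least $|\varepsilon|$ from it. Hence the error bound fails for every $\tau$.

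## 4 The case of a common relaxation parameter

The ray $\{t\mathbf 1:t>0\}$ used in [1] may lie inside the hypersurface $D=0$. We first give a result that holds for every positive $\tau$, and hence on this ray. It imposes no condition on the linear constraints or on the active gradients.

**Theorem 6.** *Let $f$ be affine, let $q_i=G_iH_i$ with $G_i,H_i$ affine, and let $\tau>0$. Every solution $z^*$ with $\lambda^*+u^*>0$ is clean. In particular, the inner loop is quadratically convergent at $z^*$.*

*Proof.* Let $I=\{i:\lambda_i^*>0\}$. A complementary subspace $E\ni z^*$ imposes $u_i=0$ for $i\in I$. For $i\notin I$, it imposes $\lambda_i=0$ and leaves $u_i$ free.

Take $\delta\in\vec E\cap\ker\Phi'(z^*)$, and put $\dot G_i=G_i'\delta_v$ and $\dot H_i=H_i'\delta_v$. For $i\in I$ we have $G_iH_i=\tau_i>0$ and $H_i\dot G_i+G_i\dot H_i=0$. Identity (5) holds for every $\tau$, and with $\epsilon=\delta$ it gives
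$$0=\delta_v^\top\nabla^2_{vv}L\,\delta_v=2\sum_{i\in I}\lambda_i^*\dot G_i\dot H_i=-2\sum_{i\in I}\lambda_i^*\frac{H_i}{G_i}\dot G_i^2 .$$
Hence $\dot G_i=\dot H_i=0$ for $i\in I$. The gradients $\nabla q_i$ with $i\in I$ therefore do not change along $\delta$, and $\nabla_vL$ vanishes exactly at $z^*+\delta$. It follows that
$$\delta\mapsto z^*+\delta-\big(0,0,0,(\dot G_i\dot H_i)_{i\in[m]}\big)$$
maps $\vec E\cap\ker\Phi'(z^*)$ into $E\cap\Phi^{-1}(0)$. Its derivative at $0$ is the inclusion, so near $0$ it parametrizes a manifold satisfying (3). ∎

The condition $\lambda^*+u^*>0$ cannot be dropped, even for the SVC model. Take $K=2$ and $n=4$, and let each of the two parts of the data consist of the following five points.

| index | $x$ | $y$ |
|---|---|---|
| $1+$ and $1-$ | $(-\tfrac12,\,0,\,\pm1,\,1)$ | $+1$ |
| $2+$ and $2-$ | $(0,\,-\tfrac12,\,0,\,1)$ | $+1$ |
| $0$ | $(-1,\,-1,\,0,\,1)$ | $-1$ |

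The bounds are $1\le C\le3$ and $\frac14\mathbf 1\le\bar w\le(\frac12,\frac12,2,2)$.

**Theorem 7.** *For this instance, let $\tau=t\mathbf 1$ with any $t\in(0,\frac1{20})$. There are a solution $z^*$, whose primal part is a local minimizer of (NLP-$\tau$), and an open set $\mathcal U\subset\Omega$ with $z^*$ in its closure, such that the following holds. Every run $(z^j)$ of the inner loop started in $\mathcal U$ is infinite, and*
$$\|F(z^j)\|\ge c\,9^{-j}\qquad\text{for all }j$$
*for some $c>0$. In particular, it does not converge superlinearly to a solution.*

The proof is in Appendix C. At $z^*$, two feature bounds are active, and the validation points stay away from the decision boundary as $t\downarrow0$. To keep the instance small, we have not imposed the conventions of [1] on the numbers of support and non-support vectors in each class.

## 5 Conclusions

Unless every validation point is misclassified, the KKT points of the relaxed SVC problem are nonisolated. With a common relaxation parameter, the LP–Newton method can lose its fast rate. Generic parameters restore Q-quadratic convergence at every KKT point, for every data set, and indeed for every problem with quadratic data. These results are local and concern a fixed subproblem: the constants in Proposition 3 are not claimed to be uniform as $\tau\to0$.

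## Appendix A. Proof of Proposition 3

All points below are close to $z^*$, and $c$ denotes a constant whose value may change.

*Step one: an error bound on $E$.* Let $E\ni z^*$ be complementary, with $M$ as in (3). We claim that
$$\operatorname{dist}(z,M)\le c\|\Phi(z)\|\qquad(z\in E). \tag{6}$$
Otherwise there are $z_k\to z^*$ in $E\setminus M$, with Euclidean nearest points $p_k\in M$, such that $\|\Phi(z_k)\|/\|z_k-p_k\|\to0$. Any accumulation point of $(z_k-p_k)/\|z_k-p_k\|$ is a nonzero vector of $\vec E\cap\ker\Phi'(z^*)$ orthogonal to $T_{z^*}M$. This contradicts (3).

*Step two: the sign constraints.* We prove
$$\operatorname{dist}(z,E\cap Z)\le c\|\Phi(z)\|\qquad(z\in E\cap\Omega) \tag{7}$$
by induction on $\dim E$. Similar inductions are used for constant-rank error bounds [16]. Dimension zero is trivial.

By (6), there is $z_1\in M$ with $\|z-z_1\|\le c\|\Phi(z)\|$. If $z_1\in\Omega$, then $z_1\in E\cap Z$ and we are done. Otherwise, let $z_2$ be the last point of the segment from $z$ to $z_1$ that lies in $\Omega$. Some member vanishes at $z_2$ and is negative at $z_1$. It is nonconstant on $E$. It also vanishes at $z^*$, because members positive at $z^*$ are positive nearby.

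Setting this member to zero in $E$ gives a complementary subspace of smaller dimension containing $z^*$ and $z_2$. Both $\|z-z_2\|$ and $\|\Phi(z_2)\|$ are at most $c\|\Phi(z)\|$. The induction hypothesis now gives (7).

*Step three: part (a).* Given $z\in\Omega$, define $E$ by setting to zero all members that attain the minimum of their pair at $z$. These members are at most $\|F(z)\|$ at $z$, so they vanish at $z^*$. Hoffman's bound [17] gives $\hat z\in E\cap\Omega$ with $\|z-\hat z\|\le c\|F(z)\|$. Then $\|\Phi(\hat z)\|\le c\|F(z)\|$, and (7) provides $z^\circ$. The constants are uniform because there are finitely many $E$.

*Step four: part (b).* The rows of $J$ belonging to $\Phi$ form $\Phi'(z)$. The row belonging to a pair is a convex combination of the gradients of its minimizing members. The corresponding component of $F(z)+Jd$ is therefore the same convex combination of the values of those members at $z+d$.

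For $d=z^\circ-z$, these components vanish, and $\Phi(z)+\Phi'(z)d=O(\|d\|^2)$. By (a), the optimal value of (2) is thus at most a constant $\Gamma$.

Now let $d$ be optimal. At $z+d\in\Omega$, the minimum of a pair lies between zero and any convex combination of its members. Hence
$$\|d\|\le\Gamma\|F(z)\|,\qquad\|F(z+d)\|\le\|F(z)+Jd\|+c\|d\|^2\le c\|F(z)\|^2. \tag{8}$$
If $\|F(z)\|$ is small and nonzero, then $-\|F(z)\|\le\Delta<0$ and
$$\|F(z+d)\|\le\min\{\tfrac12,1-\sigma\}\|F(z)\|.$$
So the loop does not stop, and it accepts the unit step.

If $z^0$ is close enough to $z^*$, induction shows that the total length of the steps is at most $2\Gamma\|F(z^0)\|$, and that the run stays in the region where (8) holds. An infinite run therefore converges to some $\bar z\in Z$, and
$$\|z^{j+1}-\bar z\|\le2\Gamma\|F(z^{j+1})\|\le c\|F(z^j)\|^2\le c\|z^j-\bar z\|^2. \qquad∎$$

## Appendix B. Proof of Corollary 5

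Besides $D(\tau)\ne0$, require that $\tau_I$ be a regular value of $q_I$ on $\{\ell_{I_0}=0\}$ for all index sets $I,I_0$. By Sard's theorem, this excludes only another semialgebraic null set.

At each feasible point there is then a direction $d$ with $\ell_j'd=0$ and $q_i'd=-1$ for all active constraints. By [18, Theorem 6.14], $N_{X_\tau}(v)$ consists of the vectors $q'(v)^\top\lambda-A^\top\mu$, where $\lambda,\mu\ge0$ are supported on the active constraints.

We also use the following observation. If $E$ is complementary and $z\in E\cap Z$, then $L(z)=f(v)$ and
$$L'(z)\delta=-\ell(v)^\top\delta_\mu-u^\top\delta_\lambda=0\qquad(\delta\in\vec E). \tag{9}$$
Each $E\cap Z$ is a finite union of connected smooth manifolds. By (9), $f$ is constant on each of them, so it takes finitely many values on $Z$.

Suppose the corollary fails. Then there are feasible points $v_k\to v^*$ with $|f(v_k)-f(v^*)|>k\varepsilon_k^2$, where $\varepsilon_k$ is the distance in the statement. In particular, $\varepsilon_k\to0$. Choose multipliers attaining that distance, and put $u_k=\tau-q(v_k)$. This gives $z_k\in\Omega$ with exact complementarity and $\|F(z_k)\|=\varepsilon_k$.

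Multiplying $\nabla_vL(z_k)$ by the direction $d$ belonging to $v^*$ shows that $\lambda_k$ is bounded. By Carathéodory's theorem, $\mu_k$ can be supported on linearly independent rows of $A$, and it is then bounded too. Along a subsequence, $z_k\to z^*\in Z$.

Proposition 3(a) gives $z_k^\circ\in Z$ within distance $\kappa\varepsilon_k$ of $z_k$, and the two points lie in a common complementary subspace. Since $L(z_k)=f(v_k)$, Taylor's formula and (9) give
$$|f(v_k)-f(v_k^\circ)|\le c\,\varepsilon_k^2.$$
For large $k$ we have $f(v_k^\circ)=f(v^*)$, because $f$ takes finitely many values on $Z$. This is a contradiction. ∎

## Appendix C. Proof of Theorem 7

Put
$$a^*=\tfrac12-t,\qquad x^*=t/a^*,\qquad r^*=\tfrac14-x^*,\qquad e=t/4 .$$
Then $x^*<\frac19$, $r^*>t$ and $t/a^{*2}<\frac14$. Throughout, $k\in\{1,2\}$ and $a_j=C-\alpha_j$. In each fold,
$$w_k=\tfrac12(a_{k+}+a_{k-})-a_0+\beta_k-\gamma_k. \tag{10}$$

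*Step one: the primal point.* Define $v^*$ by $C=2$, $\bar w=(\frac12,\frac12,1,\frac54-x^*+e)$ and, in both folds,
$$
\begin{aligned}
&\alpha_0=2,\quad\alpha_{k\pm}=2-a^*,\quad\xi_0=1+r^*+e,\quad\xi_{k\pm}=x^*,\\
&\beta=(t,t,e,e),\quad\gamma=(0,0,e,\tfrac{11}4+4t+e+x^*),\\
&\zeta_0=1-t/r^*,\quad\chi_0=r^*,\quad\zeta_{k\pm}=0,\quad\chi_{k\pm}=e .
\end{aligned}
$$
Then $w=(\frac12,\frac12,0,\frac54-x^*)$, $b_{k\pm}^\top w=1-x^*$ and $b_0^\top w=-r^*$.

Substitution shows that $v^*$ is feasible. The active linear constraints are $\bar g_k:=\frac12-\bar w_k$ and, in each fold,
$$\zeta_{k\pm},\quad c_0:=b_0^\top w+\chi_0,\quad c_{k\pm}:=b_{k\pm}^\top w-1+\xi_{k\pm},\quad a_0,\quad\gamma_k,\quad g_k:=\bar w_k-w_k .$$
The active products are $\chi_0(1-\zeta_0)$, $\xi_{k\pm}a_{k\pm}$ and $\beta_k(\bar w_k+w_k)$. We denote their multipliers by $\pi$, $\lambda_{k\pm}$ and $\nu_k$.

To see that $v^*$ is a local minimizer, let $v$ be feasible and near $v^*$. In each fold, $w_k\le\bar w_k\le\frac12$ and $\beta_2\le t/(2w_2)$. By (10), one of $a_{2\pm}$ is at least $w_2-t/(2w_2)$. The corresponding product constraint gives
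$$1+\tfrac12w_2-w_4\le\frac t{w_2-t/(2w_2)} .$$
Therefore
$$\chi_0\ge w_4-w_1-w_2\ge\psi(w_2):=\frac{1-w_2}2-\frac t{w_2-t/(2w_2)} .$$
We have $\psi(\frac12)=r^*$ and $\psi'(\frac12)=-\frac12+t(1+2t)/a^{*2}<0$. Hence $\chi_0\ge r^*$ and $\zeta_0\ge1-t/r^*$, which gives $f(v)\ge f(v^*)$.

*Step two: the multipliers.* In each fold, put $x=\frac54-w_4$, $s_1=w_3$ and $s_2=0$. The active linear constraints, together with $x,s_1,a_{k\pm},\zeta_0$ from both folds, are independent affine functions of $v$. Complete them to affine coordinates. In these coordinates,
$$
\begin{aligned}
\chi_0&=c_0+\tfrac14-x+\textstyle\sum_k(g_k+\bar g_k),\\
\xi_{k\pm}&=c_{k\pm}+x\mp s_k-\tfrac12(g_k+\bar g_k),\\
\beta_k&=\tfrac12-g_k-\bar g_k-\tfrac12(a_{k+}+a_{k-})+a_0+\gamma_k,\\
\bar w_k+w_k&=1-g_k-2\bar g_k .
\end{aligned}
$$
The completing coordinates occur neither in $f$ nor in the active products.

Let $P$ be the selection of $F$ that chooses the value $\ell_j$ or slack $u_i$ of each constraint active at $v^*$, and the multiplier of each inactive constraint. Set the selected members to zero, and write
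$$\rho=\pi(1-\zeta_0),\qquad\Lambda_k=\lambda_{k+}a_{k+}+\lambda_{k-}a_{k-}.$$
The remaining equations of $P=0$ fall into three groups. The first determines the inactive slacks. The second determines the multipliers of the active linear constraints:

| constraint | multiplier |
|---|---|
| $\zeta_{k\pm}$ | $1/10$ |
| $c_0$ | $\rho$ |
| $c_{k\pm}$ | $\lambda_{k\pm}a_{k\pm}$ |
| $a_0$ | $\nu_1+\nu_2$ |
| $\gamma_k$ | $\nu_k$ |
| $g_k$ | $\rho-\Lambda_k/2-\nu_k(1+\beta_k)$ |
| $\bar g_k$ | the sum over both folds of $\rho-\Lambda_k/2-\nu_k(1+2\beta_k)$ |

The third group consists, in each fold, of
$$(\tfrac14-x)(1-\zeta_0)=t,\quad\pi(\tfrac14-x)=\tfrac1{10},\quad(x\mp s_k)a_{k\pm}=t,\quad\lambda_{k\pm}(x\mp s_k)=\tfrac12\nu_k, \tag{11}$$
$$a_{2+}+a_{2-}=2a^*,\qquad\Lambda_1+\Lambda_2=\rho, \tag{12}$$
$$a_{1+}+a_{1-}=2a^*,\qquad\lambda_{1+}a_{1+}=\lambda_{1-}a_{1-}. \tag{13}$$

At $v^*$, equations (11) give $\rho=t/(10r^{*2})$ and $\Lambda_k=\nu_kt/x^{*2}$. The only further condition is $\nu_1+\nu_2=x^{*2}/(10r^{*2})$. Define $z^*$ by taking $\nu_1=0$ in the first fold and $\nu_1=\nu_2$ in the second.

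Since $\Lambda_k\le\rho$ and $\nu_k=\Lambda_kt/a^{*2}<\rho/4$, the multipliers of $g_k$ and $\bar g_k$ are positive. Thus $z^*\in Z$. The only unselected members that vanish at $z^*$ belong to the first fold. They are $\nu_1$, $\lambda_{1\pm}$, and the multipliers of $c_{1\pm}$ and $\gamma_1$.

*Step three: a normal form.* Near $z^*$, solve (11) for $\zeta_0,\pi,a_{k\pm},\lambda_{k\pm}$. Then (12) gives $x=x^*$ and determines $\nu_2$. Equations (13) become
$$\frac{2t\,s_1^2}{x^*(x^{*2}-s_1^2)}=0,\qquad\frac{2tx^*\,\nu_1s_1}{(x^{*2}-s_1^2)^2}=0 .$$
In the second fold $\nu_1>0$, so we also eliminate $s_1$ there, and both equations disappear.

Write $s,\nu$ for $s_1,\nu_1$ in the first fold. Let $o$ collect the other uneliminated variables, shifted to vanish at $z^*$. Let $y$ collect the differences between the eliminated variables and their expressions in terms of $(s,\nu,o)$. Then $(s,\nu,y,o)$ are smooth coordinates centered at $z^*$.

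Each elimination used an equation with a nonzero derivative in the eliminated variable. By Hadamard's lemma, there are therefore smooth matrix functions $B_1,B_2$ with
$$P=B_1\varphi,\qquad\varphi=B_2P,\qquad\text{where }\varphi=(s^2,\nu s,y). \tag{14}$$
The selected members are components of $y$. By (11) and the table, each unselected member either is positive at $z^*$, or has the form $p(z)\nu+O(\|y\|)$ with $p$ smooth and $p(z^*)>0$.

*Step four: one iteration.* The remaining argument follows the usual mechanism of attraction to singular solutions; compare [8]. For $R\ge1$, consider
$$\mathcal R=\{z\in\Omega:\ 0<s<\varepsilon,\ \ \tfrac12<\nu/s<2,\ \ \|P\|<2Rs^2,\ \ \|o\|<\varepsilon\}.$$
We take $\varepsilon$ small in terms of $R$. The constants below, including those in $O(\cdot)$, are then independent of $R$.

On $\mathcal R$ we have $y=O(Rs^2)$, while each unselected member is at least a positive multiple of $s$. Hence $F=P$ near each point of $\mathcal R$, and $J=P'$. Also $P\ne0$ on $\mathcal R$, by (14).

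Let $d^0$ be the direction in which the coordinates $(s,\nu,y,o)$ have derivatives $(-s/2,-\nu/2,-y,0)$. Then $\|d^0\|=O(s)$ and $\varphi+\varphi'd^0=0$. By (14),
$$P+P'd^0=(B_1'd^0)\varphi=O(s\|P\|).$$
At $z+d^0$ the selected members vanish, because they are affine. The unselected members are positive there, because the new values of $\nu$ and $y$ are $\nu/2+O(s^2)$ and $O(s^2)$. Thus $d^0$ is feasible in (2) with $\eta=O(s/\|P\|)$.

It follows that $\Delta<0$, so the loop does not stop. The line search terminates, since $\|F(z+hd)\|\le\|P\|+h\Delta+O(h^2)$. Moreover, every optimal $d$ satisfies
$$\|d\|=O(s),\qquad\|P+P'd\|=O(s\|P\|).$$
Using (14) again,
$$\varphi+\varphi'd=B_2(P+P'd)+(B_2'd)P=O(Rs^3).$$
The first two components give $s'd=-s/2+O(Rs^2)$ and $\nu'd=-\nu/2+O(Rs^2)$. For any step length $h\in(0,1]$, the next iterate therefore satisfies
$$
\begin{gathered}
s^+=s\big(1-\tfrac h2+O(hRs)\big),\qquad\nu^+=\nu\big(1-\tfrac h2+O(hRs)\big),\qquad o^+=o+O(hs),\\
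\|P^+\|\le(1-h+c_0hs)\|P\|+c_0h^2s^2,
\end{gathered}\tag{15}
$$
for some constant $c_0$.

*Step five: invariance.* Fix $R\ge\max\{1,4c_0\}$ so large that the points $(s,\nu,y,o)=(s,s,s^3\mathbf 1,0)$ satisfy $\|P\|<Rs^2$ for small $s>0$. These points lie in the interior of $\Omega$.

Put $\varrho=\max\{R,\|P\|/s^2\}$. By (15),
$$\|P^+\|\le\varrho s^2\big((1-\tfrac h2)^2+c_0hs\big),\qquad\tfrac13s\le s^+\le s-\tfrac13hs .$$
In one step, $\log\varrho$ therefore increases by at most $O(hRs)$, while $\log(\nu/s)$ and $o$ change by $O(hRs)$. As long as the run stays in $\mathcal R$, the sum of the quantities $hs$ is at most $3s(z^0)$.

Let $\mathcal U$ consist of the interior points of $\Omega$ with
$$0<s<\varepsilon_1,\qquad|\nu/s-1|<\tfrac14,\qquad\|P\|<Rs^2,\qquad\|o\|<\varepsilon_1 .$$
This set is open and has $z^*$ in its closure. For $\varepsilon_1$ small enough, the accumulated changes above are too small to violate any inequality defining $\mathcal R$. By induction, every run started in $\mathcal U$ stays in $\mathcal R$ and is infinite. Finally, (14) gives, for some $c_1>0$,
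$$\|F(z^j)\|\ge c_1\,s(z^j)^2\ge c_1\,s(z^0)^2\,9^{-j}. \qquad∎$$
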